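\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\Loss}{\mathrm{Loss}}

\title{Second-Price Auctions with Fast and Slow Learning Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a repeated second-price auction between two bidders who have persistent values $v_L<v_H$ and bid through multiplicative weights. \citet{KN} showed that the price settles strictly below $v_L$. \citet{AGPV} showed that, on a fixed bid grid, this loss persists when the ratio $\rho$ of the runner-up's learning rate to the winner's stays bounded, and vanishes when $\rho\to\infty$. We ask how large the loss is, and whether all bounded ratios behave alike. They do not. Let $\delta=v_H-v_L$ and let the grid be fine. For every $\rho\ge 1/2$, the long-run loss per round is $\Theta(\min\{v_L,\delta/\sqrt\rho\})$, with absolute constants. For $\rho<1/3$, its order lies between $v_L(\delta/v_H)^{3\rho}$ and $v_L(\delta/v_H)^{2\rho}$. So a winner that learns at most twice as fast as its rival earns within a constant factor of its utility under truthful bidding. A winner that learns more than three times as fast multiplies that utility by a factor that is unbounded as the two values approach each other.
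\end{abstract}

\section{Introduction}

In a second-price auction (SPA), competition sets the price. If two bidders with values $v_L<v_H$ bid truthfully, the winner pays $v_L$ and keeps only the gap $\delta=v_H-v_L$. When the two are close rivals, almost all of the surplus goes to the seller.

This protection weakens when bidding is delegated to learning algorithms. \citet{KN} considered two bidders with persistent values who run Multiplicative Weights Update (MWU). The winner soon learns to bid above $v_L$. From then on all bids of the runner-up earn zero, so it stops learning, and the price stays below $v_L$. \citet{AGPV} extended this to general deterministic truthful auctions and showed that randomization restores the revenue. They also found a phase transition in the ratio $\rho$ of the runner-up's learning rate to the winner's. Underbidding persists if $\rho$ stays bounded as the horizon grows, and it disappears if $\rho\to\infty$.

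These results determine whether revenue is lost, but say little about how much. The lower bound in the proof of \citet{AGPV} decays exponentially in the square of the number of bid levels. The only upper bound these works give at a finite ratio is $v_L/2$, however close the values are. This leaves a basic question: \emph{does close competition still protect the seller when the bidders are learning, and can a constant-factor difference in learning rates change the answer?}

We show that competition protects the seller, up to a constant factor, when the winner learns at most twice as fast as the runner-up. This guarantee fails once the winner is more than three times as fast. There is thus a second transition, at a finite ratio of learning rates.

\subsection{Our Results and Techniques}

We first show that, as the horizon grows and the bid grid becomes fine, the expected price converges to $v_L-\Loss$, where $\Loss$ depends only on $v_L$, $v_H$ and $\rho$ (Theorem~\ref{thm:limit}). Our results bound this quantity. To our knowledge, apart from the bound $v_L/2$, they are the first bounds on the loss that survive refinement of the grid.

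\medskip\noindent\textbf{Comparable Learning Rates.}
In Section~\ref{sec:comparable} we show that $\Loss=\Theta(\min\{v_L,\delta\})$ for each fixed $\rho\ge1/2$. This includes equal learning rates, the setting of \citet{KN}.

The proof compares the winner's regret with the runner-up's utility. Measure both in units of the reciprocal of the winner's learning rate. The winner incurs total regret $\log(v_H/\delta)$ while learning to bid above $v_L$, and it does so in rounds that the runner-up wins. In those rounds the runner-up earns, up to an error of order $\delta$, at least twice what the winner regrets. These earnings are what drive down the runner-up's weight on low bids. As a result, the probability that it underbids by more than $x$ falls to $O((\delta/x)^{2\rho+\varepsilon})$ for some $\varepsilon>0$. This tail is integrable when $\rho\ge1/2$.

\medskip\noindent\textbf{A Fast Runner-Up.}
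In Section~\ref{sec:runner} we determine the dependence on $\rho$ as well:
\[
\Loss=\Theta\big(\min\{v_L,\ \delta/\sqrt\rho\}\big)\qquad\text{for all }\rho\ge1/2,
\]
with absolute constants. This is a quantitative counterpart, for fine grids, of the convergence theorem of \citet{AGPV}.

\medskip\noindent\textbf{A Fast Winner.}
In Section~\ref{sec:winner} we show that the linear bound fails for $\rho<1/3$. There,
\[
\frac{v_L}{2}\Big(\frac{c\,\delta}{v_H}\Big)^{3\rho}\ \le\ \Loss\ \le\ C_\rho\,v_L\Big(\frac{\delta}{v_H}\Big)^{2\rho}.
\]
For example, if the winner is four times as fast and $v_H=1$, the seller loses $\Omega(\delta^{3/4})$ per round as $\delta\to0$. The lower bound needs the reverse comparison: the runner-up earns at most three times what the winner regrets. We obtain it by comparing both bid distributions with an explicit solution of Liouville's equation, for which the ratio is exactly three.

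\medskip
Our bounds place the change of behavior between $\rho=1/3$ and $\rho=1/2$. We do not locate it exactly, nor prove that it happens at a single point. We have not optimized the constants, and some of them are very large.

\subsection{Related Work}

The closest works are \citet{KN} and \citet{AGPV}. The former prove that the runner-up's limiting distribution has full support and is nondecreasing in the bid. They report a simulated price of about $0.27$ for values $1$ and $0.5$. The latter identify the role of the learning rates. Their proof shows that, with bid increment $1/\Delta$, the runner-up bids zero with probability at least $\Delta^{-1}\exp(-O(\rho\Delta^2/\delta))$. That result covers general deterministic truthful auctions, whereas ours concern SPA.

Other assumptions lead to other outcomes. \citet{Feng} obtain truthful bidding in SPA when values are redrawn in each round and the bidders explore initially. For first-price auctions with persistent values, \citet{Deng} study convergence of mean-based learners, and \citet{Chemla} bounds the revenue shortfall of approximate correlated equilibria. Equilibrium conditions alone cannot bound our loss, because SPA has an exact equilibrium in which the runner-up bids zero. Effects of unequal learning rates have been observed in simulations of Bertrand competition \citep{Maiti} and of auctions \citep{Xu}.

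Our limit is a two-population replicator dynamics on a continuum of actions \citep{OR}. It is known that weakly dominated actions can survive such dynamics (see, e.g., \citealp{MS}) and that relative speeds can affect which equilibrium is reached \citep{BL}. The identity between regret and log-probability for exponential weights in continuous time is standard \citep{Sorin}. So is the finite-horizon approximation of a stochastic process by its mean dynamics (e.g., \citealp{BW}). The equation behind our comparison profile was solved by \citet{Liouville}. We prove all the facts that we use.

\section{Model}\label{sec:model}

We work in the setting of \citet{KN} and \citet{AGPV}. One item is sold in each of $T$ rounds by SPA, with no reserve and uniformly random tie-breaking. The two bidders have fixed values $0<v_L<v_H\le1$. We call them the \emph{runner-up} and the \emph{winner}, whoever gets the item in a given round, and we write
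\[
\ell=v_L,\qquad h=v_H,\qquad \delta=h-\ell .
\]
Each bidder chooses among the bids in $\{0,1/\Delta,\dots,1\}$ that do not exceed its value. Bidder $i\in\{L,H\}$ runs MWU with full feedback and learning rate $\eta_i$. That is, it independently draws bid $z$ with probability proportional to $\exp(\eta_iU_i(z))$, where $U_i(z)$ is the total utility that $z$ would have earned against the opponent's past bids, averaged over tie-breaking. We consider any sequence of instances in which the values are fixed and
\begin{equation}\label{eq:regime}
\Delta\to\infty,\qquad \eta_H\to0,\qquad \eta_HT\to\infty,\qquad \eta_L/\eta_H\to\rho\in(0,\infty).
\end{equation}
No relation between $\Delta$ and $T$ is imposed. In particular, $\Delta$ may grow arbitrarily slowly.

The \emph{depth} of a bid $z$ is $\ell-z$. The runner-up's depth $X$ lies in $[0,\ell]$, the winner's depth $Y$ lies in $[-\delta,\ell]$, and the smaller depth gets the item. If $X<Y$, the runner-up earns $Y$. If $Y<X$, the winner earns $X+\delta$. Letting each round take time $\eta_H$ leads to the following system.

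\begin{definition}[Limit Dynamics]\label{def:flow}
The depths have probability densities $f_t=a(t)e^{-A_t}$ on $[0,\ell]$ and $g_t=b(t)e^{-B_t}$ on $[-\delta,\ell]$, where $a,b$ are normalizing factors. Here $A_0=B_0=0$, $B_t=0$ on $[-\delta,0]$, and for $x\in[0,\ell]$,
\begin{equation}\label{eq:flow}
\partial_tA_t(x)=\rho\int_0^x y\,g_t(y)\,dy,\qquad
\partial_tB_t(x)=\int_0^x (y+\delta)f_t(y)\,dy .
\end{equation}
We set $m(t)=\int_0^\ell xf_t(x)\,dx$ and $\Loss=\lim_{t\to\infty}m(t)$.
\end{definition}

The right-hand side of \eqref{eq:flow} is a bounded, locally Lipschitz map on $C[0,\ell]^2$, so there is a unique global solution. The limit exists because $m$ is nonincreasing (Lemma~\ref{lem:basic}). The definition makes sense for all $0<\ell<h$. Multiplying both values by a constant rescales time and multiplies $\Loss$ by that constant.

\begin{theorem}[Limiting Revenue]\label{thm:limit}
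Under \eqref{eq:regime}, the expected revenue of round $T$ and the expected average revenue of all $T$ rounds both converge to $\ell-\Loss$. The winner's expected utility in round $T$ converges to $\delta+\Loss$.
\end{theorem}

In the terminology of \citet{AGPV}, the auctioneer regret of SPA is therefore $(\Loss+o(1))T$.

Let $X\sim f_t$ and $Y\sim g_t$ be independent, with distribution functions $F_t$ and $G_t$. We drop the subscript $t$ when it is clear. The rates of \emph{utility} and \emph{regret} of the two bidders are
\[
u_L=\E[Y;\,X<Y],\quad r_L=\E[Y;\,0<Y<X],\quad
u_H=\E[X+\delta;\,Y<X],\quad r_H=\E[X+\delta;\,X<Y],
\]
where $\E[Z;\mathcal A]=\E[Z\mathbf 1_{\mathcal A}]$. Note that $u_H+r_H=m+\delta$, $a=f(0)$ and $b=g(0)$. We also use
\[
P_t(x)=\rho\int_0^tg_\tau(x)\,d\tau,\qquad Q_t(x)=\int_0^tf_\tau(x)\,d\tau .
\]
By \eqref{eq:flow}, on $[0,\ell]$ we have
\begin{equation}\label{eq:slopes}
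\partial_xf=-xPf,\qquad \partial_xg=-(x+\delta)Qg .
\end{equation}

\begin{lemma}[Basic Properties]\label{lem:basic}\leavevmode
\begin{enumerate}
\item[(a)] The densities $f_t,g_t$ are nonincreasing in the depth. The quantities $a,b,F_t(x),G_t(x)$ are nondecreasing in $t$, and $m$ is nonincreasing. Also $a\ge1/\ell$, $1/h\le b\le1/\delta$ and $1/(2a)\le m\le\ell/2$.
\item[(b)] $a'=\rho r_La$, \ $b'=r_Hb$, \ $\partial_t\log f(\ell)=-\rho u_L$, \ and \ $\partial_t\log g(x)\ge-u_H$ for every $x$.
\item[(c)] For $0<x<\ell$,
\[
-\partial_t\log(1-F(x))\ge\rho\int_0^xyF(y)g(y)\,dy,\qquad
-\partial_t\log(1-G(x))\ge\int_0^xyG(y)f(y)\,dy .
\]
\item[(d)] For $\tau\ge0$ and $y\in[0,\ell]$, \ $\int_\tau^\infty F_t(y)g_t(y)\,dt\le\delta^{-2}e^{-B_\tau(y)}$.
\end{enumerate}
\end{lemma}

Part (d) limits what the runner-up can still learn at a scale once it has placed mass there.

\begin{lemma}[Learning Stops]\label{lem:stop}
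If $F_\tau(\sigma)\ge\gamma>0$ for some $\tau\ge0$ and $\sigma\in(0,\ell]$, then
\[
\Loss\ge\frac\sigma2\exp\Big(-A_\tau(\sigma)-\frac{\rho\sigma^2}{\gamma\delta^2}\Big).
\]
\end{lemma}

Each of the following sections explains its argument and states its results. The proofs are in the appendix.

\section{Comparable Learning Rates}\label{sec:comparable}

In this section $\rho>0$ is arbitrary. The positive constants $c,C,\varepsilon$ depend only on $\rho$, and they can be chosen uniformly for $\rho$ in any compact subset of $(0,\infty)$.

We first show that until time $1/\delta$ both bidders keep a constant fraction of their mass at depth about $1/t$. Neither can get far ahead, because each learns about small depths only when the other bids there. They cannot both fall behind, because then their combined regret is large and moves them forward.

\begin{lemma}[Common Scale]\label{lem:clock}
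Let $\ell=1$, $\delta\le1$, $0\le t\le1/\delta$ and $s=1+t$. Then $f_t(x)$ and $g_t(x)$ lie in $[cs,Cs]$ for all $x\in[0,1/s]$.
\end{lemma}

Thus the runner-up ends within $O(\delta)$ of its value with constant probability, whatever $\rho$ is. The order of the loss is decided by the rest of its distribution. Since $f$ is nonincreasing, $\E[X\mid X<y]\le y/2$, and so $u_L\ge2(r_H-\delta)$. By Lemma~\ref{lem:clock}, the winner's regret up to time $t$ is $\log s+O(1)$. Applying this comparison to depths at most $x$ gives a tail bound. The density $f$ is strictly decreasing at scale $1/s$, which improves the exponent slightly and lets us include $\rho=1/2$.

\begin{proposition}[Tail of the Runner-Up]\label{prop:tail}
In the setting of Lemma~\ref{lem:clock}, for all $x\in(0,1)$,
\[
1-F_t(x)\le C\,(xs)^{-2\rho-\varepsilon}.
\]
\end{proposition}

\begin{corollary}[Loss at a Fixed Ratio]\label{cor:fixed}
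For all $0<\ell<h$ we have $\Loss\ge c\min\{\ell,\delta\}$. If $\rho\ge1/2$, then $\Loss\le C\min\{\ell,\delta\}$. If $\rho<1/2$, then $\Loss\le\frac{C}{1-2\rho}\,\ell\,(\delta/h)^{2\rho}$.
\end{corollary}

\section{The Value of Learning Faster: The Runner-Up}\label{sec:runner}

The constants in Corollary~\ref{cor:fixed} deteriorate as $\rho$ grows. The next theorem removes this dependence.

\begin{theorem}[Tight Bound on the Loss]\label{thm:tight}
There are absolute constants $c,C>0$ such that, for all $0<v_L<v_H$ and all $\rho\ge1/2$,
\[
c\,\min\Big\{v_L,\frac{v_H-v_L}{\sqrt\rho}\Big\}\ \le\ \Loss\ \le\ C\,\min\Big\{v_L,\frac{v_H-v_L}{\sqrt\rho}\Big\}.
\]
\end{theorem}

Let $\sigma(t)=P_t(0)^{-1/2}$, which decreases continuously from $\infty$ to $0$. If the winner's density were flat, \eqref{eq:slopes} would make $f_t$ a truncated Gaussian of width $\sigma(t)$. For large $\rho$ we show that this remains the right width down to order $\delta/\sqrt\rho$. The argument is a bootstrap. While the runner-up is concentrated, the winner rarely gets the item. Its density on low bids then decays slowly, and those low bids keep the runner-up concentrated.

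\begin{lemma}[Width of a Fast Runner-Up]\label{lem:width}
There are absolute constants $K\ge1$ and $\kappa\in(0,1/2]$ such that, if $\rho\ge\kappa^{-2}$, then $\E[X^2]\le4K^2\sigma(t)^2$ at every time $t>0$ with $\sigma(t)\ge\delta/(\kappa\sqrt\rho)$.
\end{lemma}

This gives the upper bound. Lemma~\ref{lem:stop}, applied at the last such time, gives the lower bound.

\section{The Value of Learning Faster: The Winner}\label{sec:winner}

We now show that a restriction on $\rho$ is needed in Theorem~\ref{thm:tight}.

\begin{theorem}[A Fast Winner Escapes Competition]\label{thm:fast}
There is an absolute constant $c>0$ such that, for all $0<v_L<v_H$ and $0<\rho\le1/3$,
\[
\frac{v_L}2\Big(c\,\frac{v_H-v_L}{v_H}\Big)^{3\rho}\ \le\ \Loss\ \le\ C_\rho\,v_L\Big(\frac{v_H-v_L}{v_H}\Big)^{2\rho},
\]
where $C_\rho$ depends only on $\rho$.
\end{theorem}

By Lemma~\ref{lem:basic}(b), the runner-up's density at the bid zero is $\ell^{-1}\exp(-\rho\int u_L)$, while $\int r_H\le\log(h/\delta)$. Our aim is therefore to show that $u_L\le3r_H$ for as long as the gap is negligible. Define
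\[
q(t)=Q_t(0)^{1/2},\qquad \lambda_t(x)=\big(1+q(t)^2x^2/4\big)^{-2}.
\]
This profile comes from the symmetric case $\delta=0$, $\rho=1$. There $f=g$ and $\partial_t\partial_x\log f=-xf$, which is Liouville's equation in the variables $t$ and $x^2/2$, and the solution is $f_t\propto\lambda_t$. A slow runner-up and a fast winner lie on opposite sides of this profile in the likelihood-ratio order.

\begin{lemma}[Comparison with the Symmetric Profile]\label{lem:compare}
Let $\rho\le1/3$. At every time with $q\le1/(100\delta)$, the ratio $f_t/\lambda_t$ is nondecreasing and the ratio $g_t/\lambda_t$ is nonincreasing on $[0,\ell]$.
\end{lemma}

For two independent draws from the density proportional to $\lambda_t$ on $[0,\infty)$, the expected maximum is exactly three times the expected minimum. The ordering in Lemma~\ref{lem:compare} can only lower the corresponding ratio.

\begin{lemma}[Utility Is at Most Three Times Regret]\label{lem:three}
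If $t>0$, $f_t/\lambda_t$ is nondecreasing and $g_t/\lambda_t$ is nonincreasing on $[0,\ell]$, then $u_L\le3r_H$ at time $t$.
\end{lemma}

After $q$ reaches $1/(100\delta)$, Lemma~\ref{lem:basic}(d) bounds the runner-up's remaining utility by a constant.

\medskip\noindent\textbf{Implications for the Winner and the Seller.}
The two theorems show how much a bidder can gain from a faster algorithm. The effect also persists when the rates are chosen before the values are drawn.

\begin{corollary}[Two Regimes]\label{cor:two}\leavevmode
\begin{enumerate}
\item[(a)] The ratio of the winner's limiting utility to its utility under truthful bidding is at most an absolute constant if $\rho\ge1/2$. It is $\Omega((v_H/\delta)^{1-3\rho})$ if $\rho<1/3$.
\item[(b)] Let one bidder's learning rate be $k\ge1$ times the other's, and let the values be i.i.d.\ uniform on $[1-w,1]$. As $w\to0$, the expected limiting loss is $\Theta(w)$ if $k\le2$. It is $\Omega(w^{3/k})$ and $O(w^{2/k})$ for each fixed $k>3$.
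\end{enumerate}
\end{corollary}

\section{Conclusion}

We determined the revenue loss of SPA with two MWU bidders, up to absolute constants, whenever the winner is at most twice as fast as the runner-up. In that range the loss is at most a constant multiple of the winner's utility under truthful bidding. When the winner is more than three times as fast, the loss can exceed that utility by an arbitrarily large factor. Since this is the loss that the randomized auctions of \citet{AGPV} remove, randomization is most valuable in a close market when the bidders' speeds differ substantially. It remains open whether $\Loss=\delta^{\theta(\rho)+o(1)}$, for fixed $v_H$, with a nondecreasing exponent $\theta$, and where in $[1/3,1/2]$ it reaches $1$. The case of three or more bidders is also open.

\appendix

\section{Omitted Details from Section~\ref{sec:model}}

By \eqref{eq:flow}, $A_t$ and $B_t$ are nonnegative and nondecreasing in the depth. For $x\in(0,\ell]$ we will repeatedly use
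\begin{equation}\label{eq:easy}
\partial_tA(x)\le\rho x,\qquad \delta F(x)\le\partial_tB(x)\le(x+\delta)F(x),\qquad
a\le\frac{e^{A(x)}}x,\qquad b\le\frac{e^{B(x)}}x .
\end{equation}
The last two inequalities say that $xf(x)\le1$ and $xg(x)\le1$.

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Differentiating the normalizing factors gives $a'/a=\E[\partial_tA(X)]=\rho r_L$ and $b'/b=\E[\partial_tB(Y)]=r_H$. Also $\partial_tA(\ell)=\rho(r_L+u_L)$ and $\partial_tB(x)\le m+\delta=r_H+u_H$. This proves (b).

Next, $\partial_t\log f(x)=\rho\int_0^\ell yg(y)\big(1-F(y)-\mathbf 1[y<x]\big)dy$. Multiplying by $f$ and integrating over the depths beyond $x$ gives
\[
\partial_tF(x)=\rho\int_0^\ell y\,g(y)\,F(\min\{x,y\})\big(1-F(\max\{x,y\})\big)\,dy .
\]
The same formula holds for $G$, with $(y+\delta)f(y)$ in place of $\rho yg(y)$. The integrands are nonnegative, which gives the monotonicity in (a). Keeping only $y\le x$ gives (c). The bounds on $a$ and $b$ follow from normalization. The bounds on $m$ hold because $f$ is nonincreasing and at most $a$.

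For (d), \eqref{eq:easy} and $b\le1/\delta$ give $F(y)g(y)\le\delta^{-2}e^{-B(y)}\partial_tB(y)$. Now integrate over $t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stop}]
The function $F_t$ is concave and increases with $t$. So $y\le\sigma F_t(y)/\gamma$ for $y\le\sigma$ and $t\ge\tau$. By Lemma~\ref{lem:basic}(d), for all $t\ge\tau$,
\[
A_t(\sigma)-A_\tau(\sigma)\le\frac{\rho\sigma}\gamma\int_0^\sigma\!\int_\tau^\infty F_{t'}(y)g_{t'}(y)\,dt'\,dy\le\frac{\rho\sigma^2}{\gamma\delta^2}.
\]
Finally, $m(t)\ge1/(2a(t))\ge(\sigma/2)e^{-A_t(\sigma)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Write $\eta=\eta_H$. Let $D\subset[-\delta,\ell]$ be the winner's set of depths, so that $D_+=D\cap[0,\ell]$ is the runner-up's. Let $X_j,Y_j$ be the depths in round $j$. Let $\chi(y,x)$ be $1$, $1/2$ or $0$ according as $y<x$, $y=x$ or $y>x$, and set
\[
A^n(x)=\eta_L\sum_{j\le n}(Y_j)_+\,\chi(Y_j,x),\qquad B^n(x)=\eta\sum_{j\le n}(X_j+\delta)\,\chi(X_j,x).
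\]
The MWU exponents differ from $-A^n$ and $-B^n$ by terms that do not depend on the bid. So, given the past, $X_{n+1}$ and $Y_{n+1}$ have laws proportional to $e^{-A^n}$ on $D_+$ and $e^{-B^n}$ on $D$. Both $A^n$ and $B^n$ are nonnegative and nondecreasing, and $B^n$ vanishes at negative depths. Fix $\tau>0$ and let $n_\tau=\lceil\tau/\eta\rceil$.

\emph{Rounds up to $n_\tau$.} In this paragraph constants may depend on $\tau,\ell,\delta,\rho$. For $n\le n_\tau$ let
\[
e_n=\max_{x\in D_+}\E\big[|A^n(x)-A_{n\eta}(x)|+|B^n(x)-B_{n\eta}(x)|\big].
\]
The conditional mean of $A^{n+1}(x)-A^n(x)$ is $\eta_L$ times
\[
\frac{\sum_{y\in D}y_+\,\chi(y,x)\,e^{-B^n(y)}}{\sum_{y\in D}e^{-B^n(y)}} .
\]
All exponents are $O(1)$. Replacing $B^n$ by $B_{n\eta}$ therefore changes this ratio by at most a constant times the average of $|B^n-B_{n\eta}|$ over $D$, which has expectation at most $e_n$. Since $B_t$ is uniformly Lipschitz in the depth on bounded time intervals, the new ratio is within $O(1/\Delta)$ of $\int_0^xyg_{n\eta}(y)\,dy$. The increments of $B^n$ are handled in the same way.

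The right-hand side of \eqref{eq:flow} is Lipschitz in $t$ on bounded intervals. For each $x$, the martingale parts of $A^n(x)$ and $B^n(x)$ have $O(1/\eta)$ increments of size $O(\eta)$, so their $L^2$ norms are $O(\sqrt\eta)$. Hence
\[
e_n\le O(\eta)\sum_{j<n}e_j+O\big(\sqrt\eta+1/\Delta+|\eta_L/\eta-\rho|\big).
\]
Gr\"onwall's inequality gives $e_{n_\tau}\to0$. The same comparison of ratios then gives $\E[X_{n_\tau+1}]\to m(\tau)$.

\emph{Later rounds.} Now constants do not depend on $\tau$. We may assume $\eta\le1$ and $\Delta\ge\max\{1/\ell,2/\delta\}$. The conditional law of $X_j$ is nonincreasing on $D_+$. So for $y\in D_+$ the conditional mean of $\chi(X_j,y)$ is at least $\frac12\cdot\frac{y\Delta}{\ell\Delta+1}\ge\frac y{4\ell}$. Using $e^{-z}\le1-z/2$ on $[0,1]$ and conditioning round by round, we get $\E[e^{-B^n(y)}]\le e^{-\mu n\eta y}$, where $\mu=\delta/(8\ell)$. At least $\delta\Delta/2$ points of $D$ are negative and have weight $1$. Therefore
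\[
\Pr[Y_{n+1}=y]\le\frac2{\delta\Delta}e^{-\mu n\eta y}\qquad(y\in D_+).
\]
Let $R=\eta_L\sum_{j>n_\tau}(Y_j)_+$. We have $\eta y\sum_{n\ge n_\tau}e^{-\mu n\eta y}\le(2/\mu)e^{-\mu\tau y}$ and $\Delta^{-1}\sum_{y\in D_+}e^{-\mu\tau y}\le1/\Delta+1/(\mu\tau)$. It follows that
\[
\E[R]+\max_{j>n_\tau}\Pr[Y_j\ge0]=O(1/\tau+1/\Delta).
\]
For $n\ge n_\tau$ we have $0\le A^n-A^{n_\tau}\le R$. So the runner-up's mixed strategies in rounds $n+1$ and $n_\tau+1$ are within total variation distance $1-e^{-R}\le R$. When $Y_j<0$, the winner gets the item and pays $\ell-X_j$. Thus, uniformly over rounds $j>n_\tau$, the expected revenue is $\ell-m(\tau)$ and the winner's expected utility is $\delta+m(\tau)$, up to an error $O(1/\tau)+o(1)$. Since $n_\tau/T\to0$, letting $\tau\to\infty$ finishes the proof.
\end{proof}

\section{Omitted Details from Section~\ref{sec:comparable}}

The constants $c,C$ may change from line to line. All of them can be taken to be continuous functions of $\rho$, which gives the stated uniformity.

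\begin{proof}[Proof of Lemma~\ref{lem:clock}]
We have $\delta t\le1$ and $\delta s\le2$. By \eqref{eq:easy}, $A_t(1/s)\le\rho$ and $B_t(1/s)\le2$. It therefore suffices to bound $\alpha=a/s$ and $\beta=b/s$ above and below. The upper bounds $\alpha\le e^\rho$ and $\beta\le e^2$ follow from \eqref{eq:easy}.

Since $a$ and $b$ are nondecreasing, \eqref{eq:flow} also gives $A_t(x)\le\rho tbx^2/2$ and $B_t(x)\le tax^2/2+1$. Apply the last two bounds of \eqref{eq:easy} at $x=(2sb)^{-1/2}$ and $x=(sa)^{-1/2}$, respectively. Both points lie in $(0,1]$, because $b\ge1/2$ and $a\ge1$. We obtain
\begin{equation}\label{eq:couple}
\alpha\le C\sqrt\beta,\qquad \beta\le C\sqrt\alpha .
\end{equation}

Let $\Phi=\rho^{-1}\log\alpha+\log\beta$. By Lemma~\ref{lem:basic}(b), $\Phi'=r_L+r_H-(1+1/\rho)/s$. Put $\nu=\rho/(11(1+\rho))$, and suppose that $\alpha,\beta\le\nu$ at some time. For $x=1/(4\nu s)$ we have $F(x)\le ax\le1/4$ and $G(x)\le b(x+\delta)\le1/4+2\nu\le1/2$. Hence
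\[
r_L+r_H\ge\E[\min\{X,Y\}_+]\ge\frac{3x}8=\frac3{32\nu s}>\frac{1+1/\rho}s,
\]
so $\Phi'>0$. At all other times $\max\{\alpha,\beta\}>\nu$, and \eqref{eq:couple} gives $\Phi\ge-C$. Since $\Phi(0)\ge-\log2$, we conclude that $\Phi\ge-C$ throughout $[0,1/\delta]$. Together with the upper bounds on $\alpha$ and $\beta$, this gives $\alpha,\beta\ge c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
Fix $x$, use $s$ as the time variable, and let $s_0=2/x$. The claim is trivial for $s\le s_0$. We prove it at a time $s_1\in[s_0,1+1/\delta]$. Below, $s$ ranges over $[s_0,s_1]$, so that $s\ge2$ and $1/s<x$.

\emph{The winner's regret at depths up to $x$.} By Lemmas~\ref{lem:basic}(c) and~\ref{lem:clock},
\[
-\partial_t\log(1-G(x))\ge\int_0^{1/s}y\cdot csy\cdot cs\,dy=\frac{c^2}{3s}.
\]
After renaming the constant, $1-G(x)\le(s/s_0)^{-c}$. Also $G(x)\ge G(1/s)\ge c$. Define
\[
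J=\log\frac b{G(x)}=-\log\int_{-\delta}^xe^{-B(y)}\,dy,\qquad\text{so that}\qquad
G(x)J'=\int_0^xg(y)\,\partial_tB(y)\,dy\ge0 .
\]
Lemma~\ref{lem:clock} gives $|J-\log s|\le C$. So $J$ increases by at most a constant on each interval $[2^js_0,2^{j+1}s_0]\cap[s_0,s_1]$, and on this interval $1-G(x)\le2^{-cj}$. Summing over $j$ gives $\int(1-G(x))J'\,ds\le C$. Therefore
\begin{equation}\label{eq:J}
\int_{s_0}^{s_1}G(x)J'\,ds\ge\log(s_1/s_0)-C .
\end{equation}

\emph{The runner-up's utility at depths up to $x$.} Integrating by parts in \eqref{eq:flow},
\[
\partial_tB(y)=\delta F(y)+\frac{yF(y)}2-S(y),\qquad
S(y)=\frac12\int_0^y\xi(y-\xi)\big(-f'(\xi)\big)\,d\xi\ge0 .
\]
For $\xi\le1/s$, Lemma~\ref{lem:clock} applies at all earlier times and gives $P(\xi)\ge c(s^2-1)\ge\frac34cs^2$. By \eqref{eq:slopes}, $-f'(\xi)\ge cs^3\xi$ there. So $S(y)\ge cs^3y^4$ for $y\le1/s$, and $\int_0^xgS\ge c/s$. Consequently
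\[
\int_0^xyF(y)g(y)\,dy\ge2G(x)J'-2\delta+\frac cs .
\]
Insert this in Lemma~\ref{lem:basic}(c) and integrate over $[s_0,s_1]$. By \eqref{eq:J} and $\delta(s_1-s_0)\le1$, at time $s_1$ we have
\[
-\log(1-F(x))\ge(2\rho+c\rho)\log(s_1/s_0)-C .
\]
This is the claim, with $\varepsilon=c\rho$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Suppose first that $\delta\ge\ell$. Lemma~\ref{lem:stop} with $\tau=0$, $\sigma=\ell$ and $\gamma=1$ gives $\Loss\ge e^{-\rho}\ell/2$. The upper bounds follow from $\Loss\le\ell/2$ and $\delta/h\ge1/2$.

Otherwise scale so that $\ell=1$, and take $\tau=1/\delta$ and $\sigma=1/(1+\tau)\in[\delta/2,\delta]$. Then $A_\tau(\sigma)\le\rho$, and $F_\tau(\sigma)\ge c$ by Lemma~\ref{lem:clock}. Lemma~\ref{lem:stop} gives $\Loss\ge c\delta$. By Proposition~\ref{prop:tail},
\[
\Loss\le m(\tau)\le C\int_0^1\min\{1,(\delta/x)^{2\rho+\varepsilon}\}\,dx .
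\]
If $\rho\ge1/2$, the integral is at most $(1+1/\varepsilon)\delta$. If $\rho<1/2$, it is at most $\delta^{2\rho}/(1-2\rho)$, and $h\le2$.
\end{proof}

\section{Omitted Details from Section~\ref{sec:runner}}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
Set $N=12e^{10}$ and $K^2=4e^{9+N}$. Choose $\kappa\in(0,1/2]$ with $4K^2(2\kappa+16K\kappa^2)\le1/N$. Let $p(t)=P_t(0)=\sigma^{-2}$. Then $p'=\rho b\ge\rho/h$ and $p''=r_Hp'\ge0$. Let $t^*$ be the time at which $\sigma=\delta/(\kappa\sqrt\rho)$.

Fix $t\le t^*$, and suppose that $\E[X^2]\le4K^2\sigma^2$ at all times in $(0,t]$. We will show that
\begin{equation}\label{eq:goal}
P_t(x)\ge4/x^2\qquad\text{whenever }K\sigma(t)\le x\le\ell .
\end{equation}
By \eqref{eq:slopes}, $x^4f_t(x)$ is then nonincreasing beyond $x_0=K\sigma(t)$. With $f_t=0$ beyond $\ell$, this gives $\E[X^2]\le x_0^2+x_0^3f_t(x_0)\le2K^2\sigma(t)^2$, which improves the assumed bound. The assumption holds for small $t$, so by continuity it holds up to $t^*$. It remains to prove \eqref{eq:goal}.

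\emph{Step 1: $u_H\le(\sigma+\delta)/N$ at all times in $[1/h,t]$.} At such times $p\ge\rho/h^2$. Hence $\sigma\le h/\sqrt\rho\le\kappa h$ and $\delta\le\kappa\sqrt\rho\,\sigma\le\kappa h$. In particular $\sigma\le h/2\le\ell$. Throughout $(0,t]$ we have $r_H\le m+\delta\le2K\sigma+\delta$. Integrating $p''=r_Hp'$ gives $p'\le\rho/h+4K\sqrt p+\delta p$. Therefore
\[
b(\sigma+\delta)\le\frac{\sigma+\delta}h+\frac{4K(1+\delta/\sigma)^2}\rho\le2\kappa+16K\kappa^2 .
\]
Since $G(x)\le b(x+\delta)$, we get $u_H\le b\,\E[(X+\delta)^2]\le4K^2b(\sigma+\delta)^2\le(\sigma+\delta)/N$.

\emph{Step 2: $p'\ge(\sqrt p+\delta p)/3=p(\sigma+\delta)/3$ on $(0,t]$.} Up to time $1/h$, convexity of $p$ gives $p'\ge hp\ge\delta p$. Also $(p')^2\ge hp\cdot\rho/h\ge p$, so the claim holds there. At later times, $A(x)\le x^2/(2\sigma^2)$ and $\sigma\le\ell$ give
\begin{equation}\label{eq:atop}
\frac1a\ge\int_0^\sigma\Big(1-\frac{x^2}{2\sigma^2}\Big)dx=\frac{5\sigma}6 .
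\end{equation}
Thus $m\ge5\sigma/12$, and Step~1 gives $r_H=m+\delta-u_H\ge(\sigma+\delta)/3$. So $p''\ge(\sigma+\delta)p'/3\ge(\sqrt p+\delta p)'/3$, and the claim persists.

\emph{Step 3: proof of \eqref{eq:goal}.} Let $t_x\le t$ be the time at which $\sigma=x$, and let $t_1=\max\{t_x,1/h\}$. By \eqref{eq:easy}, $B_{1/h}(x)\le1$. On $[1/h,t_x]$, if this interval is nonempty, we have $x\le\sigma$. There \eqref{eq:atop} and Step~2 give
\[
\partial_tB(x)\le(x+\delta)ax\le\tfrac65\,x(\sigma+\delta)\sqrt p\le\tfrac{36}5\,x\,(\sqrt p)' .
\]
Since $x\sqrt{p(t_x)}=1$, we conclude that $B_{t_1}(x)\le9$. Let $t_2=t_1+N/(x+\delta)$.

If $t\le t_2$, then $B(x)\le9+N$ throughout $[0,t]$ by \eqref{eq:easy}. Hence
\[
P_t(x)\ge e^{-9-N}p(t)\ge e^{-9-N}K^2/x^2=4/x^2 .
\]
If $t>t_2$, then on $[t_1,t_2]$ we have $\sigma\le x$, so $u_H\le(x+\delta)/N$ by Step~1. By Lemma~\ref{lem:basic}(b) and Step~2, throughout this interval
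\[
\rho g(x)\ge e^{-1}\rho g_{t_1}(x)\ge e^{-10}p'(t_1)\ge e^{-10}p'(t_x)\ge e^{-10}\,\frac{x+\delta}{3x^2}.
\]
Integrating over $[t_1,t_2]$ gives $P_t(x)\ge e^{-10}N/(3x^2)=4/x^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
For $\rho\in[1/2,\kappa^{-2}]$ the theorem follows from Corollary~\ref{cor:fixed}, whose constants are uniform on this interval. Let $\rho\ge\kappa^{-2}$, let $\sigma^*=\delta/(\kappa\sqrt\rho)$, and let $t^*$ be the time at which $\sigma=\sigma^*$. Lemma~\ref{lem:width} gives $\Loss\le m(t^*)\le\min\{\ell,2K\sigma^*\}$.

For the lower bound let $\sigma_0=\min\{\ell,\sigma^*\}$. Markov's inequality gives $F_{t^*}(4K\sigma^*)\ge1/2$. Since $F_{t^*}$ is concave on $[0,\infty)$ and equals $1$ at $\ell$, we have $F_{t^*}(\sigma_0)\ge1/(8K)$. Also $A_{t^*}(\sigma_0)\le1/2$ and $\rho\sigma_0^2/\delta^2\le\kappa^{-2}$. Lemma~\ref{lem:stop} gives $\Loss\ge(\sigma_0/2)\exp(-1/2-8K/\kappa^2)$.
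\end{proof}

\section{Omitted Details from Section~\ref{sec:winner}}

Since $(q^2)'=a\ge1/\ell$, the function $q$ increases continuously from $0$ to $\infty$. In this section $t^*$ is the time at which $q=1/(100\delta)$.

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
The claim is trivial at $t=0$.

\emph{Step 1: the conclusion holds at $t>0$ if $\rho g\le f$ on $[0,\ell]$ at all times up to $t$.} Under this assumption $P\le Q$ at all times up to $t$. Integrating \eqref{eq:slopes} in time gives
\[
-\partial_xQ_t=x\int_0^tP_\tau\,\partial_\tau Q_\tau\,d\tau\le\frac{xQ_t^2}2,\qquad
-\partial_xP_t=(x+\delta)\int_0^tQ_\tau\,\partial_\tau P_\tau\,d\tau\ge\frac{xP_t^2}2 .
\]
That is, $\partial_x(1/Q_t)\le x/2\le\partial_x(1/P_t)$. Since $P_t(0)\le Q_t(0)=q^2$,
\[
P_t(x)\le\frac1{q^{-2}+x^2/4}\le Q_t(x).
\]
Now $-\partial_x\log\lambda_t=x/(q^{-2}+x^2/4)$, so the conclusion follows from \eqref{eq:slopes}.

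\emph{Step 2: at all times in $[0,t^*]$,}
\begin{equation}\label{eq:inv}
\rho g<f\ \text{ on }[0,\ell]\qquad\text{and}\qquad a>0.81\,\rho q .
\end{equation}
Both inequalities hold at time $0$. Suppose that $t\in(0,t^*]$ is the first time at which one of them fails. Their weak versions hold on $[0,t]$, so Step~1 applies at time $t$. All quantities below are evaluated at time $t$.

We first show that the first inequality is still strict. Since $Q\le q^2$, we have
\begin{equation}\label{eq:gauss}
B(y)\le q^2(y^2/2+\delta y)\le q^2(y+\delta)^2/2\qquad(0\le y\le\ell).
\end{equation}
Hence $1/b\ge\int_0^he^{-q^2z^2/2}\,dz$. We use $\int_0^3e^{-z^2/2}\,dz>1.24$. If $qh\ge3$, then $b<q/1.24<0.81q$, so $\rho b<a$. If $qh\le3$, then $1/b>1.24h/3$, so $\rho b<1/h<a$. In both cases $\rho g(0)<f(0)$. By \eqref{eq:slopes} and $P\le Q$, the ratio $f/g$ is nondecreasing on $[0,\ell]$. So $\rho g<f$ on all of $[0,\ell]$.

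Thus $a=0.81\rho q$ at time $t$. As this is the first such time, $(\log a)'\le(\log q)'$. This reads $\rho r_L\le a/(2q^2)$, that is,
\begin{equation}\label{eq:contra}
q\,r_L\le0.405 .
\end{equation}
We now bound $r_L=\int_0^\ell y\,g(y)(1-F(y))\,dy$ from below. Step~1 gives $e^{-B}\le\lambda_t$ on $[0,\ell]$, so $1/b\le\delta+\pi/(2q)$. By \eqref{eq:gauss}, $g(y)\ge be^{-q^2y^2/2}(1-q^2\delta y)_+$. Also $1-F(y)\ge(1-ay)_+$, and this lower bound vanishes for $y\ge\ell$ because $a\ge1/\ell$. Therefore
\[
r_L\ge b\int_0^\infty ye^{-q^2y^2/2}\big(1-(a+q^2\delta)y\big)\,dy
=\frac b{q^2}\Big(1-\Big(\frac aq+q\delta\Big)\sqrt{\frac\pi2}\Big).
\]
Since $a/q=0.81\rho\le0.27$ and $q\delta\le0.01$,
\[
q\,r_L\ge\frac{1-0.28\sqrt{\pi/2}}{0.01+\pi/2}>\frac{0.649}{1.581}>0.41 .
\]
This contradicts \eqref{eq:contra}. So \eqref{eq:inv} holds on $[0,t^*]$, and Step~1 finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
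We have
\[
u_L-3r_H\le\iint_{0<x<y<\ell}(y-3x)f(x)g(y)\,dx\,dy .
\]
By hypothesis, $f/\lambda_t$ is a nonnegative mixture of indicators $\mathbf 1[x>\alpha]$, and $g/\lambda_t$ is a nonnegative mixture of indicators $\mathbf 1[y<\beta]$, with $\alpha,\beta\in[0,\ell]$. Pairs with $\alpha\ge\beta$ contribute nothing. After rescaling the depth, it suffices to show, for $\lambda(x)=(1+x^2)^{-2}$, that
\[
I(\alpha,\beta):=\iint_{\alpha<x<y<\beta}(y-3x)\lambda(x)\lambda(y)\,dx\,dy\le0\qquad(0\le\alpha\le\beta\le\infty).
\]

First, $I(0,\infty)=0$. Indeed,
\[
\iint_{0<x<y}y\,\lambda(x)\lambda(y)=\frac12\int_0^\infty\frac{dx}{(1+x^2)^3}=\frac{3\pi}{32},\qquad
\iint_{0<x<y}(x+y)\lambda(x)\lambda(y)=\int_0^\infty\!\lambda\cdot\int_0^\infty\!x\lambda=\frac\pi8 .
\]

Next, $I(\alpha,\infty)=\int_\alpha^\infty\lambda\psi$, where $\psi(x)=\int_x^\infty(y-3x)\lambda(y)\,dy$. Direct differentiation gives
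\[
\psi''(x)=\lambda(x)\,\frac{5-3x^2}{1+x^2}.
\]
Both $\psi$ and $\psi'$ vanish at infinity, so $\psi<0$ on $[\sqrt{5/3},\infty)$, where it is strictly concave. On $[0,\sqrt{5/3}]$ it is convex, with $\psi(0)=1/2$. So $\psi$ changes sign once, from positive to negative. Hence $I(\cdot,\infty)$ first decreases and then increases. It vanishes at $0$ and at $\infty$, so $I(\alpha,\infty)\le0$ for all $\alpha$.

Finally, $\partial_\beta I(\alpha,\beta)=\lambda(\beta)\varphi(\beta)$, where $\varphi(\beta)=\int_\alpha^\beta(\beta-3x)\lambda(x)\,dx$. Here
\[
\varphi(\alpha)=0,\qquad\varphi'(\alpha)=-2\alpha\lambda(\alpha)\le0,\qquad\varphi''(\beta)=\lambda(\beta)\,\frac{7\beta^2-1}{1+\beta^2}.
\]
So $\varphi'$, and then $\varphi$, changes sign at most once on $(\alpha,\infty)$, and only from negative to positive. Therefore $I(\alpha,\beta)\le\max\{I(\alpha,\alpha),I(\alpha,\infty)\}=0$.
\end{proof}

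\begin{proof}[Proof of Theorem~\ref{thm:fast}]
The upper bound is in Corollary~\ref{cor:fixed}. For the lower bound, Lemmas~\ref{lem:compare}, \ref{lem:three} and~\ref{lem:basic} give
\[
\int_0^{t^*}u_L\,dt\le3\int_0^{t^*}r_H\,dt=3\log\frac{b(t^*)}{b(0)}\le3\log\frac h\delta .
\]
Since $u_L=\int_0^\ell yF(y)g(y)\,dy$ and $e^{-B_{t^*}}\le\lambda_{t^*}$ on $[0,\ell]$, Lemma~\ref{lem:basic}(d) gives
\[
\int_{t^*}^\infty u_L\,dt\le\frac1{\delta^2}\int_0^\infty y\,\lambda_{t^*}(y)\,dy=\frac2{\delta^2q(t^*)^2}=2\cdot10^4 .
\]
By Lemma~\ref{lem:basic}(b), for every $t$ we have $f_t(\ell)\ge\ell^{-1}(c\delta/h)^{3\rho}$, where $c=\exp(-2\cdot10^4/3)$. As $f_t$ is nonincreasing, $m(t)\ge f_t(\ell)\,\ell^2/2$, which proves the bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
(a) By Theorem~\ref{thm:limit} the ratio is $1+\Loss/\delta$. The upper bound follows from Theorem~\ref{thm:tight}. The lower bound is trivial if $\delta\ge h/2$. Otherwise $\ell\ge h/2$, and it follows from Theorem~\ref{thm:fast}.

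(b) Each bidder has the higher value with probability $1/2$, independently of $(v_L,v_H)$. So $\rho$ is $k$ or $1/k$ with equal probability. For $w\le1/2$ we have $\delta\le1/2\le v_L<v_H\le1$ almost surely, and the law of $\delta/w$ does not depend on $w$. Taking expectations in Theorems~\ref{thm:tight} and~\ref{thm:fast} gives the claim.
\end{proof}

\end{document}
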